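# Counter Simulations with Unboundedly Many Values: a decidability dichotomy for homogeneous threshold tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counter abstractions of fault-tolerant algorithms normally require the exchanged values to come from a fixed finite set. We study an infinite domain with equality, for linear tests with strict thresholds that are homogeneous in the parameters. We assume that a threshold on the support of a single value is either a constant or at least a fixed fraction of the processes. For loop-free asynchronous algorithms, we then classify all families of tests. Parameterized safety is decidable if all tests favour agreement with the tested value, or if all tests other than support tests favour disagreement. It is undecidable for every other family. The second decidable case rests on a Presburger counter simulation. Up to scaling the number of processes, this simulation is exact for any number of rounds, provided that boundedly many values ever obtain a quorum. In contrast, the "most often received value" test of the One-Third algorithm makes safety undecidable already for two rounds.

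## 1 Introduction

This paper asks when a fault-tolerant algorithm that exchanges arbitrary values can be verified through finitely many integer counters, with no loss of precision.

Ghilardi and Pagani [6] specify such algorithms in higher order logic and compute their best counter simulations by quantifier elimination. To treat their main example, the One-Third algorithm [5], they have to assume that the values belong to a finite set given in advance. The same assumption is built into threshold automata [1, 10, 11]. Broadcast and consensus algorithms, however, are meant to carry arbitrary payloads.

Two values are known to suffice for certain fixed patterns of consensus algorithms [2, 13]. They do not suffice in general, because multi-valued algorithms react to *disagreement*. Conditions like "more than $t$ processes sent a value different from mine" or "no value was received from a majority" can become false when values are identified.

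### 1.1 The results in four steps

Throughout, values are compared only for equality and guards count the messages that have been sent. Thresholds are homogeneous, as in "more than $2N/3$" or "more than $t$", and the admissible parameters are closed under multiples. Section 2 lists the non-strict and constant thresholds that we also allow.

A linear test on a value $v$ gives weights to the messages carrying $v$ and to the other messages. It is *concordant* if the former weigh at least as much as the latter, and *discordant* if they weigh at most as much. It is a *support test* if only the former count. A system is *gapped* if each support threshold is a constant or at least a fixed fraction of $N$.

1. **Exact simulation** (Theorem 1). Consider gapped systems with support tests, discordant tests and tests saying that no value is frequent. For every $h$, we compute a counter system whose traces are exactly those of the runs in which at most $h$ values obtain a quorum. Traces record proportions of processes and may be infinite. A computable $h$ covers all runs of loop-free asynchronous algorithms. The same holds for round-based algorithms that adopt new values only from a quorum.

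2. **Value cutoff** (Theorem 2). For safety of loop-free asynchronous algorithms with concordant tests, polynomially many values suffice. Disequality tests between registers are allowed, and no gap is needed.

3. **Dichotomy** (Theorem 4). For gapped loop-free asynchronous algorithms, these two cases account for *all* families of linear tests with decidable safety.

4. **Limits** (Theorem 5). The plurality test of One-Third makes two-round safety undecidable. In the class of step 1, dropping the gap also gives undecidability, and so does asking for liveness.

Section 2 defines the specifications and Section 3 proves the positive results. Section 4 works out an example, Section 5 proves the negative results, and Section 6 discusses earlier work.

## 2 System Specifications with Unboundedly Many Values

We use a finite sort $\mathtt{Proc}$ of cardinality $N\ge 1$ and an infinite sort $\mathtt{Val}$. The latter has only equality and a finite set $C$ of distinct constants, including $\bot$.

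The tuple $p$ of natural number parameters includes $N$. It ranges over a Presburger set $P$ closed under multiplication by positive integers, as in [1, 9].

Each process has a location in a finite set $L$ and $k$ registers of sort $\mathtt{Val}$. There is a finite set $M$ of message types. Each location $\ell$ comes with a partial map $\mathrm{out}_\ell$ from $M$ to registers and constants. A process at $\ell$ *shows* $(m,v)$ if $\mathrm{out}_\ell(m)$ is defined and evaluates to $v$. In a given state we put
$$
c_m(v)=\sharp\{i\mid i\text{ shows }(m,v)\},\qquad T_m=\sum_v c_m(v).
$$
We write $c(v)$ and $T$ for the corresponding vectors in $\mathbb N^M$. The sum of the entries of $\alpha\in\mathbb N^M$ is $|\alpha|$.

**Definition 1.** A *linear test* on a register or constant $v$ is a formula
$$
\alpha\cdot c(v)+\beta\cdot\bigl(T-c(v)\bigr)>\theta(p), \tag{1}
$$
where $\alpha,\beta\in\mathbb N^M$ and $\theta$ is a homogeneous linear form with rational coefficients. The test is

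- *concordant* if $\alpha\ge\beta$;
- *discordant* if $\alpha\le\beta$;
- *neutral* if $\alpha=\beta$;
- a *support test* if $\beta=0\neq\alpha$.

In a concordant test, $\ge$ may replace $>$. In a support test, $\theta$ may also be a natural number.

A *spread test* is a formula
$$
\sum_{w}\min\bigl(c_m(w),\kappa(p)\bigr)>\theta(p), \tag{2}
$$
possibly with $\ge$ in place of $>$. Here $\kappa$ is $\lfloor\lambda\rfloor$ or $\lceil\lambda\rceil-1$, the forms $\theta,\lambda$ are homogeneous, rational and linear, and $\kappa\ge1$ on $P$.

Neutral tests do not depend on $v$. Test (2) says that a process can receive enough messages without seeing any value more than $\kappa$ times. Note that $\kappa(\mu p)\ge\mu\kappa(p)$ for every positive integer $\mu$.

**Definition 2.** A *system* $\mathcal S$ has finitely many rules $(\ell,g,\ell')$. The guard $g$ is a conjunction of tests, equalities and disequalities over the old registers, the new registers and the constants. Some locations are initial. Each initial location carries a conjunction of equalities and disequalities constraining the initial registers.

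In a step, every process applies a rule whose guard it satisfies, with all counts taken in the current state. The *trace* of a finite or infinite run lists, for each of its states, the proportion of processes at each location. The system is *safe* if no run, for any $p\in P$, brings a process to a distinguished location $\mathtt{err}$.

The transition formula thus has the form $\forall i\,\phi(i)$ of [6], except that its cardinality terms depend on the values of $i$. Agreement is a safety property in this sense: by symmetry, two fresh constants can stand for two conflicting decisions.

**Definition 3.** A system is *gapped* if it comes with a rational $\varepsilon>0$ such that each support test is of one of two kinds:

- a *constant test*, where $\theta$ is a natural number;
- a *quorum test*, where $\theta(p)\ge\varepsilon N$ on $P$.

It is *quorum-based* if, moreover, each of its linear tests is a support test or is discordant. Spread tests are allowed.

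If $N$ is the only parameter, every system is gapped once trivially true tests are removed.

For another instance, model Byzantine faults in the usual way, by keeping only the $N$ correct processes and lowering thresholds by $t$. Let $n=N+t>3t$. The conditions "at least $t+1$", "at least $n-t$" and "more than $(n+t)/2$" become $>0$, $\ge N-t$ and $>N/2$. All three respect the gap. The condition "at least $2t+1$" respects it when $N/t$ is bounded on $P$.

**Definition 4.** A system is a *threshold automaton with values*, or just an *automaton*, if:

- (i) every location has an idle rule, which is always enabled and changes nothing;
- (ii) the other rules form an acyclic graph on $L$;
- (iii) whenever $(\ell,g,\ell')$ is a rule and $\mathrm{out}_\ell(m)=x$, also $\mathrm{out}_{\ell'}(m)=x$; if $x$ is a register, then $g$ contains $x'=x$.

Automata are our model of loop-free asynchronous algorithms. By (iii), messages are never withdrawn. Hence a test that holds for a given value keeps holding for that value.

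## 3 Simulations and Counter Abstractions

Let $\mathcal S$ be quorum-based. A value outside $C$ is *certified* in a run if some process applies a rule containing a quorum test on that value. An *$h$-run* is a run with at most $h$ certified values.

We define a counter system $\mathcal S_h$. Fix a set $H\subseteq\mathtt{Val}$ consisting of $C$ and $h$ further values. Its elements are *named*, and all other values are *anonymous*. Two tuples of values have the same *pattern* if a permutation of $\mathtt{Val}$ fixing $H$ pointwise maps one to the other.

An *abstract local state* is a location together with a pattern of $k$ values. A *move* is a rule together with a pattern of $2k$ values, old and new, that satisfies its equalities and disequalities. There are finitely many of both.

The system $\mathcal S_h$ has a counter $z_s$ for each abstract local state $s$. These counters determine $T$, the vectors $c(a)$ for $a\in H$, and the vector
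$$
D=T-\sum_{a\in H}c(a)
$$
that counts the anonymous messages. Tests are interpreted as follows, each with its original comparison sign.

| Test | Interpretation in $\mathcal S_h$ |
|---|---|
| neutral test, or linear test on a named value | unchanged |
| quorum test on an anonymous value | false |
| constant test on an anonymous value | $\alpha\cdot D>\theta$ |
| non-neutral discordant test on an anonymous value | $\beta\cdot T>\theta(p)$ |
| spread test | $\sum_{a\in H}\min(c_m(a),\kappa(p))+D_m>\theta(p)$ |

Initially, the counters sum to $N$ and vanish outside the initial abstract local states. There is a transition from $z$ to $z'$ if some multiset of enabled moves has sources $z$ and targets $z'$. Both conditions are Presburger formulae. Traces are defined as for $\mathcal S$.

**Theorem 1.** *Let $\mathcal S$ be quorum-based and let $h\ge0$. As $p$ ranges over $P$, the finite and infinite traces of $\mathcal S_h$ are exactly the traces of the $h$-runs of $\mathcal S$.*

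*Proof.* Take an $h$-run. After permuting the non-constant values, we may assume that all its certified values are named. Replace every tuple of registers by its pattern. No quorum test is applied to an anonymous value. In each of the last three rows of the table, the new left-hand side is at least the original one. We therefore obtain a run of $\mathcal S_h$ with the same parameters and the same trace.

Conversely, take a run of $\mathcal S_h$ with parameters $p$. Distributing the moves of each transition among $N$ processes, we obtain $N$ sequences of moves. Let $q$ be a common denominator of the coefficients of all thresholds, and let $b$ bound all the numbers $|\beta|$. Choose an integer
$$
\mu>\max(2k,\;N,\;qbN),
$$
and identify $\mathbb Z_\mu$ with a set of $\mu$ anonymous values.

Each sequence of moves can be instantiated using only the anonymous values $0,\dots,2k-1$. Indeed, the old registers occupy at most $k$ of them, and the next move needs at most $k$ others. Fix such an instantiation separately for each process $i$.

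Now replace $i$ by $\mu$ processes $(i,j)$, for $j\in\mathbb Z_\mu$. Process $(i,j)$ behaves like $i$, except that $j$ is added, modulo $\mu$, to each anonymous value. This preserves all equalities and disequalities. We show that these $\mu N$ processes form a run with parameters $\mu p$.

Fix a time. Let $c,T,D$ be the abstract counts at that time, and let $c^*,T^*$ be the concrete ones. If $i$ shows an anonymous value in a message of type $m$, then its copies show every element of $\mathbb Z_\mu$ exactly once in that type. Thus
$$
T^*=\mu T,\qquad c^*(a)=\mu\,c(a)\ \ (a\in H),\qquad c^*(w)=D\ \ (w\in\mathbb Z_\mu). \tag{3}
$$

We check the tests of the moves applied at this time.

- In a neutral test, or a test on a named value, the left-hand side is multiplied by $\mu$. The threshold is multiplied by $\mu$ or is a fixed natural number. So the test holds.

- A constant test on an anonymous value holds by the last equation of (3).

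- A non-neutral discordant test is strict. If it is applied to an anonymous value, we therefore have $\beta\cdot T\ge\theta(p)+1/q$. Its concrete left-hand side is
$$
\mu\,\beta\cdot T-(\beta-\alpha)\cdot D\;\ge\;\mu\theta(p)+\mu/q-bN\;>\;\theta(\mu p).
$$

- For a spread test, we have $\kappa(\mu p)\ge\mu\kappa(p)\ge\mu>D_m$. Hence its concrete left-hand side is at least $\mu\sum_{a\in H}\min(c_m(a),\kappa(p))+\mu D_m$, and the test holds.

The resulting run has the required trace, and it certifies only named values. Since $\mu$ does not depend on time, the construction also applies to infinite runs. ∎

Exactness concerns the whole family of instances: a counterexample found in $\mathcal S_h$ may need more processes to be realized in $\mathcal S$.

Let $h_0$ be the ceiling of $\sum|\alpha|/\varepsilon$, where the sum is over the quorum tests of $\mathcal S$.

**Proposition 1.** *Let $\mathcal S$ be quorum-based.*

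- *(i) If $\mathcal S$ is an automaton, every run is an $h_0$-run.*
- *(ii) Every run of $n$ steps is an $nh_0$-run.*
- *(iii) Suppose that each guard requires every new register to equal an old register, to equal a constant, or to pass a quorum test. Then every run is a $kh_0$-run.*

*Proof.* We may assume that there is a quorum test. In any state, $\sum_v\alpha\cdot c(v)\le|\alpha|N$, so at most $h_0$ values satisfy some quorum test. This proves (ii). It also proves (i), because in an automaton the set of such values can only grow.

For (iii), consider a non-constant value held by fewer than $N/h_0$ processes. It satisfies no quorum test, since $|\alpha|\le\varepsilon h_0$. So it acquires no new holder, and by induction it is never certified. Initially, at most $kh_0$ values have $N/h_0$ holders or more. ∎

In case (iii), a single counter system has exactly the traces of the algorithm, with no bound on processes, rounds or values. It can be passed to a model checker as in the last step of [6], although that step need not terminate.

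### 3.1 Decision procedures for automata

Concordant tests survive the identification of two values, but disequalities between registers do not. We get around this by first reducing the number of different behaviours in a run.

**Theorem 2.** *Let $\mathcal S$ be an automaton, not necessarily gapped, whose tests are all linear and concordant. Let $s$ be the number of its tests and put $w=k|L|$. If $\mathcal S$ is unsafe, then it has an unsafe run with at most*
$$
1+w^2\bigl(s(1+|C|)+2\bigr)
$$
*non-constant values.*

*Proof.* Among the finite unsafe runs, for all $p\in P$, choose one using the least number $K$ of non-constant values. We may assume $K\ge1$.

The left-hand side of (1), for a given value and time, is a sum of contributions of the individual processes. Each contribution is nondecreasing in time. Give process $i$ an unknown weight $y_i\ge0$, and impose the following equations.

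- The total weight is $N$.
- The weight of the processes reaching $\mathtt{err}$ is their original number.
- Suppose that a test holds, at some time, for one of the $K+|C|$ values. Then, at the first such time, its weighted left-hand side equals the original one.

There are at most $E=s(K+|C|)+2$ equations, and they are solved by $y_i=1$. A basic nonnegative solution is rational and has at most $E$ nonzero entries. Let $\mu$ be a common denominator of these entries. Take $\mu y_i$ copies of process $i$, with parameters $\mu p$.

At the time when a test first held for a value, its left-hand side is now multiplied by $\mu$. So the test holds at that time and at all later times. We have thus obtained an unsafe run with at most $E$ different process behaviours. By minimality, it still uses all $K$ values.

Each behaviour involves at most $w$ values. If $K(K-1)>Ew^2$, there are two non-constant values that occur together in no behaviour. Identify them. All equalities and disequalities checked by processes are preserved. The left-hand side of (1) is $\beta\cdot T+(\alpha-\beta)\cdot c(v)$, and it does not decrease. This contradicts minimality.

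Hence $K(K-1)\le Ew^2$. The bound follows from $E\le K(s(1+|C|)+2)$. ∎

**Theorem 3.** *Safety is decidable for quorum-based automata, and for automata whose tests are all linear and concordant.*

*In both classes, unsafety is NP-complete when $k$ is fixed, $P$ is given by a quantifier-free formula, and $1/\varepsilon$ and the weights of support tests are written in unary.*

*Proof.* In the first case we pass to $\mathcal S_{h_0}$, by Theorem 1 and Proposition 1. In the second we pass to the finite set of values given by Theorem 2.

Either way, we get a counter system whose non-idle moves form a finite acyclic graph. Moves only increase message counts, and guards are monotone in those counts. Simultaneous moves can therefore be serialized. What remains is the standard argument for threshold automata [1, 11].

List the non-idle moves $e_1,\dots,e_n$ of a run in order of first use, and cut the run just before each first use. Write $\Delta(e)$ for the effect of $e$ on the counters. We obtain nonnegative vectors $z^0,\dots,z^n$, with $z^0$ initial, such that for $1\le j\le n$
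$$
e_j\text{ has a true guard at }z^{j-1},\qquad
z^j=z^{j-1}+\sum_{i\le j}y_{ij}\Delta(e_i),\qquad y_{ij}\in\mathbb N .
$$

Conversely, any solution of these conditions gives a run. Within each segment, execute the moves in topological order. No counter becomes negative, and the guards remain true by monotonicity. Reachability is thus a finite disjunction of existential Presburger formulae.

Under the stated size conventions there are polynomially many moves. We can guess their order and solve the corresponding formula in NP.

For hardness, take a propositional formula in conjunctive normal form with $n$ variables. For each literal, introduce an initial location showing a message of its own type. A process in a further initial location must pass a chain of neutral tests to reach $\mathtt{err}$. For each variable, and for each clause, it must find one of its literals shown by more than $N/(n+1)$ processes.

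At most $n$ literals can be that frequent, so success yields a satisfying assignment. Conversely, a satisfying assignment gives an unsafe run with $N=2n+1$, using two processes for each true literal. ∎

## 4 An Example

Consider a variant of One-Third in which a value must be frequent to be adopted. Let $N\ge3$. Each process starts with a value other than $\bot$ and shows its current value. In every round it applies one of these rules:

- adopt $v$, if $c(v)>N/3$;
- adopt and accept $v$, if $c(v)>2N/3$;
- keep the current value, if $\sum_w\min(c(w),\lfloor N/3\rfloor)>2N/3$.

**Step (1): bounding the certified values.** The system is quorum-based. A value shown by at most $N/3$ processes never gains support, so every run is a $2$-run.

**Step (2): computing the counter system.** We omit the register for accepted values. Let $z_1,z_2$ count the holders of the two named values, and let $d$ count the remaining processes. The third guard becomes
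$$
\gamma\;:\equiv\;\min(z_1,\lfloor N/3\rfloor)+\min(z_2,\lfloor N/3\rfloor)+d>2N/3 .
$$
Over the natural numbers, the transition formula is
$$
\begin{aligned}
&z_1'+z_2'+d'=N\ \wedge\ d'\le d\ \wedge\ (\gamma\vee d'=0)\\
&\wedge\bigwedge_{a=1,2}\Bigl(3z_a\le N\ \to\ z_a'\le z_a\wedge(\gamma\vee z_a'=0)\Bigr).
\end{aligned}
$$

**Step (3): checking the property.** Each of the formulae $3z_1>2N$ and $3z_2>2N$ is preserved by transitions, and the two are incompatible. Only named values can be accepted. Agreement follows for every $N\ge3$ and every domain of values.

The anonymous values do not behave like one extra value. To see the difference, fix $K\ge2$ and let each process check that more than $(1-1/K)N$ processes have an input different from its own. Let $\mathtt{err}$ become reachable once all processes have passed this check. This automaton is safe over every input domain of size at most $K$. It is unsafe over larger domains, and $\mathcal S_0$ already finds the error.

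## 5 The Limits of Counter Simulations

A *shape* is a pair $(\alpha,\beta)$ of vectors of natural numbers of the same length. We classify shapes as we did tests.

Let $\Gamma$ be a set of shapes. A *$\Gamma$-automaton* is a gapped automaton each of whose tests is neutral or is obtained from a shape in $\Gamma$. To obtain a test from a shape, we assign distinct message types to its coordinates, give weight zero to the other types, and choose a threshold.

**Theorem 4.** *Safety of $\Gamma$-automata is decidable if every shape in $\Gamma$ is concordant, or if every shape in $\Gamma$ is discordant or a support shape. For every other $\Gamma$ it is undecidable, even with one register and with $N$ as the only parameter.*

The positive half is Theorem 3. For the negative half we need an undecidable problem that is insensitive to scaling.

A *packing system* is a finite set of constraints on positive real variables, one of which is called $t$. Each constraint is a strict homogeneous linear inequality with integer coefficients, or has the form
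$$
\mathrm{Pack}(a,u,b):\qquad\text{there is an integer }K\ge1\text{ with }a<Ku\text{ and }Kt<b .
$$

**Lemma 1.** *Solvability of packing systems is undecidable.*

*Proof.* It is undecidable whether an equation $F=G$ has a solution in positive integers, where $F$ and $G$ are sums of monomials with coefficient $1$, repetitions allowed [14].

For each unknown $x$, introduce a variable $X$ with $t<X$. Let $\hat x\ge1$ be the largest integer such that $\hat xt<X$. Then $\mathrm{Pack}(Q,W,X)$ is equivalent to $Q<\hat xW$. Moreover, the constraints
$$
W+W'<t,\qquad \mathrm{Pack}(Q',W',X),\qquad X<R+Q'
$$
imply $R>\hat xt-\hat xW'>\hat xW$. We can thus bound a product $\hat xW$ from both sides.

Start from a variable $u$ and iterate these two constructions with fresh variables. For each monomial $\nu$ we obtain variables satisfying $Q_\nu\le\nu(\hat x)u\le R_\nu$. For the empty monomial, both are $u$. Add the inequalities
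$$
\sum_{\nu\in F}R_\nu<u+\sum_{\nu\in G}Q_\nu,\qquad
\sum_{\nu\in G}R_\nu<u+\sum_{\nu\in F}Q_\nu .
$$
Any solution gives $|F(\hat x)-G(\hat x)|<1$, and hence a solution of the equation.

Conversely, suppose that $F(x)=G(x)$. Put $t=1$ and choose $u>0$ with $\nu(x)u<1$ for all the monomials. For small $\eta>0$, put $X=x+\eta$. In the successive constructions, put
$$
Q=xW-\eta,\qquad W'=1-W-\eta,\qquad Q'=xW'-\eta,\qquad R=X-Q'+\eta .
$$
As $\eta\to0$, both $Q_\nu$ and $R_\nu$ tend to $\nu(x)u$. For sufficiently small $\eta$, all variables are positive and all constraints hold. ∎

*Proof of Theorem 4.* Suppose that $\Gamma$ is in neither decidable case. Given a packing system, we build an automaton that is unsafe exactly when the system is solvable.

**The frame.** Each process keeps an input different from $\bot$ in its only register. Its initial location carries finitely many flags, which never change. Each flag defines a set of processes. Any disjointness or inclusion required below is imposed by the choice of initial locations. For a flagged set $Y$, we write $Y_v$ for the number of its members with input $v$.

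From the start, each process shows for each flag one of two message types, according to whether it has that flag. Every strict homogeneous linear inequality in $N$ and the sizes of flagged sets is then a neutral test. Indeed, a negative term $-|Y|$ can be replaced by $|\mathtt{Proc}\setminus Y|-N$.

Each variable of the packing system is represented by the size of a flagged set. Each constraint $\mathrm{Pack}(a,u,b)$ has two further sets $A$ and $B$. A process belongs to at most one of the sets $A$.

A member of $A$ performs a check on its own input. If it *passes*, it shows a message saying so. A process flagged as a *judge* belongs to no set $A$. It moves to $\mathtt{err}$ after testing the following:

- all variables are positive, and the linear inequalities of the packing system hold;
- for each packing constraint, more than $a$ members of $A$ have passed, and $|B|<b$;
- the side conditions given below hold.

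The checks and side conditions will ensure that the input $v$ of every passing member of $A$ satisfies
$$
\text{(U)}\quad A_v<u,\qquad\qquad\text{(L)}\quad B_v>t .
$$
Suppose that $\mathtt{err}$ is reached, and let $K\ge1$ be the number of distinct inputs of the passing members of $A$. Then $a<Ku$ and $Kt<|B|<b$. So the packing system is solvable.

For the converse, we use *standard states*. Once the witnesses $K$ are fixed, the solutions of the packing system form an open cone. A solvable system therefore has an integer solution together with integers $\sigma,\rho$, for each packing constraint, such that
$$
a<K\sigma,\qquad \sigma<u,\qquad t<\rho,\qquad K\rho<b .
$$
By scaling, we make $u-\sigma$ and $\rho-t$ as large as needed, keeping $K$ fixed.

Take all the sets $A,B$ pairwise disjoint. For each constraint choose $K$ fresh values, and give each of them to $\sigma$ members of $A$ and $\rho$ members of $B$. Let $N$ be a sufficiently large multiple of $6$. Give all remaining processes pairwise distinct fresh inputs, and make one of them a judge. We must choose the auxiliary sets below so that all checks and side conditions hold.

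**Enforcing (U).** Some shape in $\Gamma$ is not concordant, so it has a coordinate $m$ with $d=\beta_m-\alpha_m>0$. Assign fresh message types to its coordinates. Members of $A$ show their inputs in type $m$, and members of a disjoint flagged set $Z$ show $(m,\bot)$. Nobody shows the other types.

A member of $A$ applies the test with threshold $\beta_mN/2$ to its input $v$. This test is the first inequality below, and the judge tests the second:
$$
dA_v\;<\;\beta_m\bigl(|A|+|Z|-N/2\bigr)\;<\;du .
$$
Together they imply (U). In a standard state $A_v=\sigma$. Since $u-\sigma$ and $N$ are large, we can choose $|Z|$ so that both hold.

**Enforcing (L).** Some shape in $\Gamma$ is neither discordant nor a support shape. It has coordinates $m,m'$, possibly equal, with $d=\alpha_m-\beta_m>0$ and $\beta_{m'}>0$. Again assign fresh message types. Members of $B$ show their inputs in type $m$, and members of a disjoint flagged set $Z'$ show $(m',\bot)$.

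A member of $A$ also applies this test, with threshold $\beta_{m'}N/2$. The test is the first inequality below, and the judge tests the second:
$$
dB_v\;>\;\beta_{m'}N/2-\beta_m|B|-\beta_{m'}|Z'|\;>\;dt .
$$
Together they imply (L). In a standard state $B_v=\rho$, and a suitable $|Z'|$ makes both true.

The automaton has no support tests, so it is gapped. Lemma 1 completes the proof. ∎

The same frame applies to the selection rule of One-Third. The *plurality test* $\mathrm{Plur}_m(v)$ says that $v$ is a most frequent value in some set of more than $2N/3$ messages of type $m$. Equivalently,
$$
\sum_w\min\bigl(c_m(w),c_m(v)\bigr)>2N/3 . \tag{4}
$$
Call a finite run of an automaton *complete* if only idle rules are enabled in its last state.

**Theorem 5.** *The following problems are undecidable for automata with one register.*

- *(i) Reachability of $\mathtt{err}$, even within two steps, when $N$ is the only parameter and only neutral and plurality tests are used. This holds however ties are broken.*
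- *(ii) Safety when the parameters satisfy $N>3t$ and the tests are discordant or of the form $c_m(v)>t$.*
- *(iii) Whether every complete run that visits $\mathtt{err}$ also visits a given location $\mathtt{ok}$, when $N$ is the only parameter and all tests are discordant.*

*Proof.* We keep the frame of Theorem 4 and change the way (U) and (L) are enforced.

(i) We first show how the judge can ensure that $Y_v<y$ for all $v$, given a flagged set $Y$ and a variable $y$. In a fresh type $m$, a flagged set $W\supseteq Y$ shows its inputs, and a set $Z$ disjoint from $W$ shows $\bot$. The judge tests
$$
\mathrm{Plur}_m(\bot)\qquad\text{and}\qquad |W|+2|Z|<2N/3+y . \tag{5}
$$
For $v\ne\bot$, the sum in $\mathrm{Plur}_m(\bot)$ is at most $2|Z|+|W|-W_v$. Hence (5) implies $Y_v\le W_v<y$.

Conversely, suppose that in a standard state every $Y_v$ is at most $r\ge1$, where $r+2<y$ and $|Y|+r\le2N/3$. Add processes with unique inputs to $Y$ to obtain $|W|=2N/3-r$, and take $|Z|=r+1$. Then (5) holds, and $\bot$ is the only most frequent value among all $2N/3+1$ messages.

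To enforce (U), use this construction with $Y=A$ and $y=u$. In a standard state we take $r=\sigma$.

To enforce (L), introduce a variable $\delta$ and a flagged set $Y$ disjoint from $B$. Use (5) to ensure that $Y_v<\delta$ for all $v$. In a fresh type $m'$, the members of $B\cup Y$ show their inputs and everybody else shows $\bot$. A member of $A$ checks $\mathrm{Plur}_{m'}(v)$ on its input, and the judge tests
$$
|B|+|Y|+t+\delta<2N/3 .
$$
The sum in (4) is at most $|B|+|Y|+c_{m'}(v)$. So $B_v+Y_v=c_{m'}(v)>t+\delta$, which gives (L).

In a standard state take $\delta=4$. Let $Y$ consist of processes with unique inputs, with $|B|+|Y|=2N/3-t-5$. Then (5) can be satisfied for $Y$, with $r=1$. A member of $A$ with input $v$ selects all messages from $Y$, all $\rho$ copies of $v$, and $\rho-1$ copies of $\bot$ and of each other input of $B$. This makes
$$
2N/3-t-5-K+\rho
$$
messages, which exceeds $2N/3$ because $\rho-t$ is large. Among them, $v$ is the only most frequent value.

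Soundness used only (4), and the standard states involve no ties. So tie-breaking is irrelevant. All members of the sets $A$ can pass in the first step, and the judge can move in the second.

(ii) Let the parameter $t$ play the role of the variable $t$, so that the judge's thresholds may mention it. Enforce (U) with the shape $(0,1)$. If exactly the members of $B$ show their inputs in type $m$, then (L) is the test $c_m(v)>t$ itself.

(iii) Enforce (U) with the shape $(0,1)$, and make this the only check needed to pass. In a fresh type $m$, the members of $B$ show their inputs and a disjoint set $Z$ shows $\bot$. The judge tests $|B|+|Z|>N/2+t$. After passing, a member of $A$ with input $v$ has a further rule to $\mathtt{ok}$, guarded by $T_m-c_m(v)>N/2$.

Suppose that a complete run visits $\mathtt{err}$ but not $\mathtt{ok}$. Every passing input then satisfies $B_v\ge|B|+|Z|-N/2>t$, which is (L).

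Conversely, in a standard state choose $|B|+|Z|=N/2+\rho$. All members of $A$ pass and the judge reaches $\mathtt{err}$, but no rule to $\mathtt{ok}$ is enabled. ∎

Two-step reachability is decidable for Presburger counter systems. By (i), no algorithm can therefore compute exact Presburger counter simulations for all systems with plurality tests. Some restriction, such as the finite value set of [6], is unavoidable for exactness.

## 6 Conclusions

For gapped threshold automata over an infinite domain, we have determined which families of homogeneous linear tests admit automatic safety verification. Concordant tests allow values to be merged, while discordant tests allow uncertified values to be split. Outside the two decidable cases, an algorithm can bound the sizes of many small classes of processes from both sides, and thereby multiply.

Our results do not cover ordered values, timestamps or arbitrary additive constants in thresholds. Non-neutral discordant tests must be strict. Theorem 1 does not describe runs that certify infinitely many values, as can happen with rotating leaders. The procedures have not been implemented.

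We end by comparing with earlier work. Paper [6] computes the best simulation for a chosen set of counters, when cardinality terms refer to enumerated data. Theorem 1 admits cardinality terms that depend on unbounded values, and it supplies the counters as well.

Papers [2, 13] prove two-value principles for languages of Heard-Of consensus algorithms. They cover One-Third itself, and also timestamps. This is compatible with Theorem 5, because they fix both the form of the algorithm and the properties to be checked. We allow arbitrary finite control, and our classes are incomparable with theirs.

Papers [1, 9, 11] establish decidability results for threshold automata with finitely many local states. We took from them the closure of parameters under multiples and the reachability formula used in Theorem 3. With finitely many values, that formula also decides the property in Theorem 5(iii). Paper [4] reduces asynchronous round-based algorithms exactly to counter systems, dealing with unbounded round numbers.

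Several ingredients of our proofs have precedents. Merging values is the basis of data independence [16]. Naming a few values and collapsing the others is McMillan's sound data type reduction [15]; the contribution of Theorem 1 is an interpretation of the counting tests for which such a reduction is also complete. Running one register automaton over a small pool of values goes back to [8]. Sparse solutions of cardinality constraints were exploited in [12]. Encodings of multiplication through counting are familiar in logic, see for instance [3]; here the encoding has to work with monotone guards and to survive scaling. Finally, paper [7] studies broadcast networks whose processes have value registers, but without quorum tests.
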